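# Sharp Scaling Laws in Federated Learning: How Large Should the Model Be When Clients Differ?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws prescribe a model size for a given compute budget, but they were developed for centralized training. X. Chen, Yang, Wang and Yuan (2025) argued that in Federated Learning (FL) this size decays as a power of the number of clients $n$. Their exponent is an assumed parameter, and their result concerns an upper bound in the limit of infinitely many rounds. We determine the law for the actual risk of FedAvg after any number $T\ge2$ of rounds, in least squares with power-law spectrum $j^{-a}$. Client Hessians may be singular, non-commuting and far apart. Above a critical total batch size, the optimal model size decays as $n^{-1/a}$ at equal samples and as $n^{-1/(a+1)}$ at equal FLOPs. Below that batch size it does not decay. We also find the number of rounds that is necessary and sufficient for this law to hold under arbitrary covariate shift. With fewer rounds, heterogeneity can cap the useful model size regardless of compute, and we determine the worst-case cap. Our upper and lower bounds match up to constants, with no logarithmic factors.

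## 1 Introduction

A large model is usually trained once, so its size must be chosen in advance. Scaling laws guide this choice (Kaplan et al. 2020; Hoffmann et al. 2022). They presume that one learner sees all the data. In FL (McMahan et al. 2017), the data stay with $n$ clients, who have different distributions and communicate only occasionally.

X. Chen et al. (2025) studied how this changes the optimal size $d^*$. For locally quadratic losses, their main result (Theorem 3) reads
$$\lim_{T\to\infty}d^*_{Fed}=\rho\,n^{-(\gamma-1)}\,d^*_{Cen}.\tag{1}$$
It leaves three matters open. First, $\gamma>1$ comes from their Assumption 4, which postulates $\bar C\approx n^{-\gamma}(C+\Delta_C)$ for the average local and the pooled gradient covariances. Identical clients have $\bar C=C$, which forces $\Delta_C\approx(n^\gamma-1)C$, and then $\gamma$ cancels from (1). Second, their $d^*$ is obtained by differentiating a PAC-Bayes upper bound in the sample size, so it is not shown to minimize a risk. Third, the limit hides the role of communication. We therefore ask: ***Which model size is optimal for the true risk of federated training, and how does it depend on clients, rounds and heterogeneity?***

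Comparing sizes requires an assumption on how the problem changes with size. We use the power-law model that is standard in the theory of scaling laws, with spectral exponent $a$ and target exponent $b$. Our contributions are the following.

1. We bound the risk of optimally tuned FedAvg from both sides for every model size, batch size, number of clients, number of local steps and $T\ge2$. We assume no similarity between client Hessians, and both bounds are attained (Theorem 1).
2. We replace (1) by a finite-time law with a derived exponent. When $b\le a$, it gives $\gamma=1+1/a$ at equal samples. We also find the sharp number of rounds at which the law holds for all federations, and the worst-case law below that number (Theorem 2).
3. We determine the order of the gap between federated and centralized risk (Theorem 3). We show that compute per client predicts the optimal size for homogeneous clients when $b\le a$, but can be wrong by a power of $n$ when $b>a$ (Theorem 4).

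## 2 Related Work

**Scaling Laws in Linear Models.** Lin et al. (2024) and Paquette et al. (2024) derived compute-optimal sizes for single-machine SGD under power laws. Our spectral and target assumptions are those of Lin et al., although we truncate the spectrum where they use a Gaussian sketch. Jain et al. (2018) and Mücke, Neu and Rosasco (2019) analyzed mini-batching and tail averaging. Z. Chen, Zhou and Zhou (2026) proved two-sided scaling laws for mini-batch SGD when $b<a+1$. On quadratics with identical clients, local SGD behaves like mini-batch SGD (Woodworth et al. 2020). The scale $k_0$ below is thus what these works predict for identical clients. What is new here is when that scale survives heterogeneity, and what replaces it when it does not.

**Model Size in Federated Training.** The closest work is X. Chen et al. (2025), whose three questions we revisit. Charles et al. (2025) fitted empirical scaling laws for DiLoCo, and Agarwala (2026) analyzed the high-dimensional dynamics of an SGD version of it.

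**Risk Bounds for Local SGD.** Su, Xu and Yang (2021) gave upper bounds for FedAvg in kernel regression. For smooth convex losses, Patel et al. (2024) proved an $\Omega(1/T)$ lower bound even when clients share an optimum. Patel et al. (2026) obtained nearly tight rates under bounded Hessian dissimilarity, and showed that dissimilarity of order $T^{-1/2}$ already forces this lower bound. These convex rates involve neither the spectrum nor the model size, and their heterogeneity terms do not depend on $n$.

We borrow from Patel et al. (2024) the idea of choosing quadratic clients for which a whole round acts like one gradient step. Our construction does this in many directions under a prescribed spectrum, and it also transfers error from weak features to stronger ones. Writing a round as a step on a surrogate quadratic is standard (Charles and Konečný 2021). Our control of the gradient noise adapts the covariance arguments of Jain et al. (2018).

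## 3 Preliminaries

### 3.1 Excess Risk

A sample is a pair $(X,y)$, where $X$ is a matrix with $D$ columns and $y=X\theta^*+\varepsilon$. The loss is $\frac12\|X\theta-y\|^2$. Client $i$ has Hessian $H_i=\mathbb E_i[X^\top X]$, and the pooled Hessian is $H=\frac1n\sum_iH_i$. Write $\|v\|_H^2=v^\top Hv$. Up to a factor $\frac12$, the excess risk on the pooled distribution is
$$\mathcal E(\theta)=\|\theta-\theta^*\|_H^2 .$$

### 3.2 Matrix Inequalities

For positive semidefinite matrices, $Y\preceq Z$ implies the same order between corresponding eigenvalues. It implies $Z^{-1}\preceq Y^{-1}$ if $Y$ is invertible. We also use the following result, with the convention $Z^0=I$.

**Lemma 1** (Löwner–Heinz, see Bhatia 1997; Hansen 1980). *Let $0\le s\le1$ and $0\preceq Y\preceq Z$. Then $Y^s\preceq Z^s$. If $\|U\|\le1$, then $U^\top Z^sU\preceq(U^\top ZU)^s$.*

## 4 Theoretical Analysis

We first bound the risk and then deduce the optimal sizes. All proofs are in Appendix A.

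### 4.1 Problem Setup

A model of size $d$ uses the first $d$ coordinates, and $P$ denotes the projection onto them. FedAvg starts from $\theta_0=0$ and runs $T\ge2$ rounds of $K\ge1$ local steps:
$$\theta^i_{t,0}=\theta_t,\qquad \theta^i_{t,l+1}=\theta^i_{t,l}-\eta_{t,l}Pg^i_{t,l},\qquad \theta_{t+1}=\frac1n\sum_i\theta^i_{t,K}.$$
Here $g^i_{t,l}$ is the mean gradient on $S$ fresh samples of client $i$. In total $N=nSKT$ samples are processed. The output is
$$\hat\theta=\sum_{t=0}^{T-1}\sum_{l=0}^Kw_{t,l}\,\frac1n\sum_i\theta^i_{t,l}.$$

A *schedule* is a deterministic choice of learning rates $0\le\eta_{t,l}\le1/\max_i\|H_i\|$ and of weights $w_{t,l}\ge0$ with sum one. This includes warm-up, decay, the last iterate and tail averaging. The tuned risk is
$$\mathcal G_{Fed}(d)=\inf_{\text{schedules}}\mathbb E\,\mathcal E(\hat\theta).$$
The centralized risk $\mathcal G_{Cen}(d)$ is defined in the same way for one machine that draws batches of size $S_{Cen}$ from the uniform mixture of the clients.

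### 4.2 Matching Risk Bounds for Federated SGD

**Assumption 1.** *We have $H=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ and $\Pi:=\mathbb E[\theta^*\theta^{*\top}]=\mathrm{diag}(\pi_j)$, where*
$$\lambda_j\asymp j^{-a},\qquad\lambda_j\pi_j\asymp j^{-b},\qquad a>1,\quad1<b\le2a.$$
*The dimension $D$ is at least a large constant times $N$.*

Smaller $b$ means a harder task. The assumption concerns only the pooled problem, and no bound depends on $D$.

**Assumption 2.** *The pairs $(X,\varepsilon)$ are independent of each other and of $\theta^*$. There are constants $\alpha\ge1$ and $L,\sigma_0,\sigma>0$ such that, on every client and for all $v$,*
$$\mathbb E[\varepsilon\mid X]=0,\qquad\sigma_0^2I\preceq\mathbb E[\varepsilon\varepsilon^\top\mid X]\preceq\sigma^2I,$$
$$\operatorname{tr}H_i\le L,\qquad\operatorname{tr}(H_i\Pi)\le L,\qquad\mathbb E[X^\top Xvv^\top X^\top X]\preceq\alpha\|v\|_{H_i}^2H_i .$$

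The trace bounds say that features and signals have bounded second moments. Regression with Gaussian features satisfies the last condition with $\alpha=3$. The choice $X=H_i^{1/2}$ satisfies it with $\alpha=1$. With Gaussian $\varepsilon$, that choice gives the quadratic model with Gaussian gradient noise of X. Chen et al., for any noise covariance comparable to the Hessian. We need neither their commutation assumption nor their Assumption 4.

A *federation* is a family of $n$ clients satisfying Assumptions 1 and 2. It is *covered* if $H\preceq\kappa H_i$ for all $i$ and a constant $\kappa$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants of the assumptions, and on $\kappa$ and the constants $\omega,\Lambda$ of Section 4.3 where these occur. Put $c=\max\{a,b\}$ and
$$k_0=\min\{(KT)^{1/a},N^{1/b}\},\qquad r=\min\{n,T^{1/a}\},\qquad h=\Big(\frac{T^{c/a}}{r}\Big)^{1/(c-1)}.$$

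**Theorem 1.** *Let $n,S,K\ge1$ and $T\ge2$.*

*(a) For every federation and every $1\le d\le D$,*
$$\min\{d,k_0\}^{1-b}\ \lesssim\ \mathcal G_{Fed}(d)\ \lesssim\ \min\{d,k_0,h\}^{1-b}.$$

*(b) Every covered federation has $\mathcal G_{Fed}(d)\asymp\min\{d,k_0\}^{1-b}$. Centralized SGD with $N/S_{Cen}\ge2$ steps has $\mathcal G_{Cen}(d)\asymp\min\{d,(N/S_{Cen})^{1/a},N^{1/b}\}^{1-b}$.*

*(c) For $n\ge3$ and every $H,\Pi$ as in Assumption 1, some federation with Gaussian features has $\mathcal G_{Fed}(d)\asymp\min\{d,k_0,h\}^{1-b}$ for all $d$. It satisfies $\max_i\|H_i-H\|\lesssim\sqrt{r/T}$, and its constant $L$ depends only on the constants of Assumption 1.*

For example, when $a=b$ the worst-case risk is of order
$$d^{1-a}+(KT)^{1/a-1}+\frac{\min\{n,T^{1/a}\}}{T}.$$
The last term is the cost of heterogeneity. It grows linearly in $n$ until local steps have lost all their benefit.

### 4.3 Comparing the Two Optimal Model Sizes

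Let one sample cost $d^\omega$, for a fixed $\omega\ge0$, and let $\mathcal B$ be the budget summed over all clients. The case $\omega=0$ counts samples, which is the definition of compute in X. Chen et al. The case $\omega=1$ counts FLOPs.

Given $n,S,T$, a model of size $d$ receives $K=\lfloor\mathcal B/(d^\omega nST)\rfloor$ local steps. Its centralized counterpart receives $\lfloor\mathcal B/(d^\omega S_{Cen})\rfloor$ steps. A size is feasible if these numbers are at least $1$ and $2$, respectively. We take $D$ to be at least a large constant times $\mathcal B$, and we assume
$$2\le T\le(\mathcal B/nS)^{a/(a+\omega)},\qquad2\le(\mathcal B/S_{Cen})^{a/(a+\omega)},\tag{2}$$
which makes the sizes below feasible.

Let $\mathcal G^*$ be the minimum of $\mathcal G(d)$ over feasible $d$. By Theorem 1 the risk can level off in $d$. We therefore define $d^*$ as the smallest feasible size with $\mathcal G(d)\le\Lambda\mathcal G^*$, where $\Lambda$ is a fixed, sufficiently large constant. Set
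$$S_\star=\mathcal B^{\frac{b-a}{b+\omega}},\qquad\bar d=\Big(\frac{\mathcal B}{\max\{nS,S_\star\}}\Big)^{\frac1{a+\omega}},\qquad T_\star=\bar d^{\,a}\min\{1,n/\bar d\}^{a/c}.$$

**Theorem 2 (main result).**

*(a) Suppose that $T\ge T_\star$ or that the federation is covered. Then $d^*_{Fed}\asymp\bar d$ and*
$$d^*_{Fed}\ \asymp\ \Big(\frac{\max\{S_{Cen},S_\star\}}{\max\{nS,S_\star\}}\Big)^{\frac1{a+\omega}}\,d^*_{Cen}.\tag{3}$$
*If $\omega>0$, the same holds for all exact minimizers of the two risks.*

*(b) Suppose that $T<T_\star$. Every federation has $d^*_{Fed}\gtrsim h$. For $n\ge3$, some federation has*
$$d^*_{Fed}\ \asymp\ h=\max\Big\{T^{1/a},\big(T^{c/a}/n\big)^{\frac1{c-1}}\Big\}\ \le\ (T/T_\star)^{1/a}\,\bar d .$$

**Remark 1.** If $b\le a$, then $S_\star\le1$, and (3) has the form (1) with
$$\gamma=1+\frac1{a+\omega},\qquad\rho\asymp(S_{Cen}/S)^{1/(a+\omega)}.$$
In this case $KT\asymp\bar d^{\,a}$ at the optimal size, so $T\gtrsim T_\star$ is equivalent to $K\lesssim\max\{1,\bar d/n\}$. This gives the **first insight:**

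- On hard tasks, the optimal size falls as $n^{-1/(a+\omega)}$. This holds under any covariate shift as long as the local steps per round do not exceed the order of $\max\{1,\bar d/n\}$. With more local steps, the size can fall at the faster rate $n^{-1/(a-1)}$ until it reaches $T^{1/a}$.

### 4.4 The Size of the Generalization Gap

Theorem 4 of X. Chen et al. asserts the sign of a difference between two upper bounds. We obtain the ratio of the risks themselves.

**Theorem 3.** *Let $\Gamma=\big(\max\{nS,S_\star\}/\max\{S_{Cen},S_\star\}\big)^{(b-1)/(a+\omega)}$. Every federation satisfies*
$$\Gamma\ \lesssim\ \mathcal G^*_{Fed}/\mathcal G^*_{Cen}\ \lesssim\ \Gamma\,\max\{1,\bar d/h\}^{b-1}.$$
*Covered federations attain the left side. For $n\ge3$, some federation attains the right side.*

**Remark 2.** Taking $S=S_{Cen}$ gives the **second insight:**

- If $b\le a$, FedAvg loses at least a factor of order $n^{(b-1)/(a+\omega)}$ under every schedule. If $b>a$, it loses only a constant factor for up to $S_\star/S$ clients, provided that $T\ge T_\star$.

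### 4.5 When Compute per Client Predicts the Optimal Size

Theorem 5 of X. Chen et al. identifies $d^*_{Fed}$, approximately, with the average optimal size of clients that train alone. Even for homogeneous clients, this depends on the task.

**Theorem 4.** *Let $H_i=H$ for all $i$. Let $d_i^*$ be the optimal size for client $i$ training alone with budget $\mathcal B/n$ and batch size $S$. If $b\le a$, then $d^*_{Fed}\asymp d_i^*$. If $b>a$ and $nS\le S_\star$, then $d^*_{Fed}\asymp n^{1/(b+\omega)}d_i^*$.*

**Remark 3.** This yields the **third insight:**

- A single client predicts the federated size when sequential steps are the bottleneck. It underestimates that size by a power of $n$ when samples are the bottleneck.

## 5 Relation to Reported Experiments

We ran no new experiments. X. Chen et al. report log–log slopes between $-0.48$ and $-0.28$ for optimal size against $n$. For $\omega=0$ and $b\le a$, Equation (3) gives such slopes when $a$ lies between about $2.1$ and $3.6$. This is not a test of our theory, since their networks are nonlinear and no spectra were reported.

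## 6 Conclusion

We determined the optimal model size for FedAvg in power-law least squares, together with the communication needed to reach it under arbitrary covariate shift. The exponent of $n$ is set by the spectrum when communication is sufficient. Otherwise a different law holds in the worst case.

The results hold up to constants. They assume a shared target, fresh samples, spectral truncation and $b\le2a$. The lower bounds cover all schedules of Section 4.1, but not server step sizes, momentum or preconditioning.

## Appendix A: Complete Proofs

We identify the range of $P$ with $\mathbb R^d$. On this space let $A_i=PH_iP$ and $A=PHP$. For matrices, $Y\lesssim Z$ means $Y\preceq CZ$ for a constant $C$. The standard basis vectors are $e_j$. The definitions of $r$ and $h$ give
$$h\ge T^{1/a},\qquad rT^{-c/a}=h^{1-c},\qquad r/T=h^{1-c}\,T^{(c-a)/a}\le h^{1-a}.\tag{4}$$

### A.1 Proof of the Upper Bounds

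Fix an integer $1\le k\le\min\{d,k_0\}$. Then $k^a\le KT$ and $k^c\le N$. Use the constant learning rate
$$\eta=\frac{k^a}{6\alpha L\,KT}\le\frac1{6\alpha L},$$
which is admissible. Put $\tau=\eta K$, so that $T\tau\asymp k^a$.

Let $\psi_l(x)=\eta\sum_{0\le l'<l}(1-\eta x)^{l'}$. For $0\le x\le L$ and $l\le K$, we have $0\le\psi_l(x)\le\psi_K(x)\le\tau$ and
$$\tfrac12\min\{1,\tau x\}\le x\psi_K(x)=1-(1-\eta x)^K\le\min\{1,\tau x\}.\tag{5}$$
Define
$$G_i=A_i\psi_K(A_i),\qquad G=\frac1n\sum_iG_i,\qquad M=I-G,\qquad R=(I+TG)^{-1}.$$
Then $0\preceq G\preceq I$, $G\preceq\tau A$, and $\psi_l(A_i)A_i\psi_l(A_i)\preceq\tau G_i$.

Training contracts the error through $G$, whereas the risk measures it through $A$. These matrices need not commute. The next lemma compares them and is the source of the factor $r$.

**Lemma 2.** *For $1\le p\le2$,*
$$\operatorname{tr}\big[(GR/\tau)^p\big]\lesssim k^{1-ap},\qquad\operatorname{tr}\big[(R^{1/2}AR^{1/2})^p\big]\lesssim k^{1-ap}+rT^{-p}.$$

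**Proof.** The $j$-th eigenvalue of $G$ is at most $\tau\lambda_j$. So the first trace is at most $\sum_j\min\{\lambda_j,1/(T\tau)\}^p\lesssim k^{1-ap}$.

Let $A_i^+$ be the spectral part of $A_i$ with eigenvalues above $1/\tau$, and let $A^+=\frac1n\sum_iA_i^+$. By (5), $A_i-A_i^+\preceq2G_i/\tau$, and $G_i\succeq\frac12I$ on the range of $A_i^+$. Hence
$$A\preceq2G/\tau+A^+,\qquad A^+\preceq2LG,\qquad A^+\preceq A.$$
Put $Y=R^{1/2}A^+R^{1/2}$. Then $\|Y\|\le2L\|GR\|\le2L/T$. We bound its trace in two ways.

First, $G\succeq G_i/n$ gives $R\preceq(I+TG_i/n)^{-1}$. The right side commutes with $A_i^+$ and is at most $2n/T$ on its range. Thus
$$\operatorname{tr}Y=\frac1n\sum_i\operatorname{tr}(A_i^+R)\le2nL/T.$$
Second, $R\preceq(I+TA^+/(2L))^{-1}$ and $A^+\preceq A$ give
$$\operatorname{tr}Y\le\sum_j\min\{\lambda_j,2L/T\}\lesssim T^{1/a-1}.$$

Therefore $\operatorname{tr}(Y^p)\le\|Y\|^{p-1}\operatorname{tr}Y\lesssim rT^{-p}$. Since $R^{1/2}AR^{1/2}\preceq2GR/\tau+Y$, the triangle inequality for the Schatten $p$-norm finishes the proof. $\square$

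**Error recursion.** Write $\theta^*=\theta^*_{\le k}+z$, where $z$ contains the coordinates beyond $k$. Then $\mathbb E\|z\|_H^2\lesssim k^{1-b}$. Let $u_t=\theta_t-\theta^*_{\le k}$ and $u^i_{t,l}=\theta^i_{t,l}-\theta^*_{\le k}$.

The gradient noises
$$\xi^i_{t,l}=P\big(H_i(\theta^i_{t,l}-\theta^*)-g^i_{t,l}\big)$$
have mean zero given $\theta^*$ and the past, and they are conditionally independent across clients. They are therefore uncorrelated with one another and with $\theta^*$. Unrolling a round gives
$$u^i_{t,l}=(I-\eta A_i)^lu_t+\psi_l(A_i)PH_iz+\zeta^i_{t,l},\qquad\zeta^i_{t,l}=\eta\sum_{l'<l}(I-\eta A_i)^{l-1-l'}\xi^i_{t,l'}.\tag{6}$$
With $\delta=\frac1n\sum_i\psi_K(A_i)PH_iz$ and $\zeta_t=\frac1n\sum_i\zeta^i_{t,K}$, it follows that
$$u_t=M^tu_0+\sum_{t'<t}M^{t-1-t'}(\delta+\zeta_{t'}).\tag{7}$$
Let $s=c/a-1\in[0,1]$. Since $\pi_j\asymp j^{c-b}\lambda_j^s$,
$$\mathbb E[u_0u_0^\top]\lesssim k^{c-b}A^s\lesssim k^{c-b}I.\tag{8}$$

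Call $V$ a *partial sum* if it is a polynomial in $M$ of degree less than $T$ with coefficients in $[0,1]$. For $g\in[0,1]$ we have $\sum_{t<T}(1-g)^t\le\min\{T,1/g\}\le2T/(1+Tg)$. Hence every partial sum satisfies
$$VG\preceq I,\qquad VGV\preceq2TR.\tag{9}$$

**Lemma 3 (client drift).** *Every partial sum $V$ satisfies $\mathbb E[V\delta\delta^\top V]\lesssim k^{a-b}R$.*

**Proof.** Fix $v\in\mathbb R^d$. Put $v_i=\psi_K(A_i)v$ and $x=\frac1n\sum_iH_iv_i$, so that $v^\top\delta=x^\top z$. By Cauchy–Schwarz, every $x'$ satisfies
$$(x^\top x')^2\le\|x'\|_H^2\cdot\frac1n\sum_i\|v_i\|_{H_i}^2\le\|x'\|_H^2\cdot\tau\,v^\top Gv.$$
Taking $x'=H^{-1}x$ gives $x^\top H^{-1}x\le\tau v^\top Gv$. Since $\mathbb E[zz^\top]\lesssim k^{-b}H^{-1}$, we obtain
$$\mathbb E[\delta\delta^\top]\lesssim\tau k^{-b}G\lesssim k^{a-b}G/T.$$
Now apply (9). $\square$

**Lemma 4 (gradient noise).** *There is $\nu\lesssim k^{c-b}$ such that $\mathbb E[\xi^i_{t,l}\xi^{i\top}_{t,l}]\preceq(\nu/S)A_i$ for all $i,t,l$. Moreover, $\mathbb E[\zeta_t\zeta_t^\top]\lesssim k^{a-b}G$.*

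**Proof.** Assumption 2 gives
$$\mathbb E[\xi^i_{t,l}\xi^{i\top}_{t,l}]\preceq S^{-1}\big(\sigma^2+\alpha\,\mathbb E\|\theta^i_{t,l}-\theta^*\|_{H_i}^2\big)A_i.\tag{10}$$
We induct on $(t,l)$ in time order. Suppose the first claim holds at all earlier steps. Since $\eta\sum_{l'<K}(I-\eta A_i)^{2l'}A_i\preceq G_i$, we have
$$\mathbb E[\zeta^i_{t,l}\zeta^{i\top}_{t,l}]\preceq\frac{\nu\eta}SG_i,\qquad\mathbb E[\zeta_{t'}\zeta_{t'}^\top]\preceq\frac{\nu\eta}{nS}G\quad(t'<t).\tag{11}$$
Combining (7), (8), (11), Lemma 3 and $\sum_{t'}M^{2t'}G\preceq I$ gives
$$\mathbb E[u_tu_t^\top]\preceq(Ck^{c-b}+\nu\eta)I,$$
where $C$ does not depend on $\nu$. Hence, for every client,
$$\mathbb E\|u_t-z\|_{H_i}^2\le2L(Ck^{c-b}+\nu\eta)+2L.\tag{12}$$

Next,
$$\theta^i_{t,l}-\theta^*=(I-\eta PH_i)^l(u_t-z)+\zeta^i_{t,l},$$
and the two terms are uncorrelated. The map $I-\eta PH_i$ does not increase $\|\cdot\|_{H_i}$, because
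$$H_i^{1/2}(I-\eta PH_i)=(I-\eta H_i^{1/2}PH_i^{1/2})H_i^{1/2}.$$
By (11) and (12), the bracket in (10) is at most $C'k^{c-b}+3\alpha L\eta\nu\le C'k^{c-b}+\nu/2$, with $C'$ independent of $\nu$. The choice $\nu=2C'k^{c-b}$ closes the induction.

Finally, $\nu\eta/(nS)\lesssim k^{c-b}k^a/N\le k^{a-b}$, so (11) gives the second claim. $\square$

The lemma also holds for centralized SGD, viewed as one client with Hessian $H$ and $K=1$. There only $l=0$ occurs. The bound (12) holds for each component $H_i$ of the mixture, and (10) is replaced by its average over these components. The fourth-moment condition is not used again.

**Tail averaging.** Let $\mathcal T=\{\lfloor T/2\rfloor,\dots,T-1\}$, so that $|\mathcal T|\ge T/2$. Write
$$\bar u=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}u_t=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}M^tu_0+\tilde u.$$
By (7), $\tilde u=V\delta+|\mathcal T|^{-1}\sum_{t<T}V_t\zeta_t$ for some partial sums $V,V_t$. Lemmas 3 and 4 and (9) give
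$$\mathbb E[\tilde u\tilde u^\top]\lesssim k^{a-b}R.\tag{13}$$
Every $t\in\mathcal T$ has $t\ge\max\{1,T/3\}$. So $(1-g)^{t-1}\le2/(1+tg)\le6/(1+Tg)$ on $[0,1]$, and
$$M^t\preceq M^{t-1}\preceq6R.\tag{14}$$

**Proof of the upper bound in Theorem 1(a).** Take $k=\lfloor\min\{d,k_0,h\}\rfloor$, and output the average of $\theta_t$ over $\mathcal T$. Its error is $\bar u-z$. By (13), Lemma 2 and (4),
$$\mathbb E\|\tilde u\|_A^2\lesssim k^{a-b}\operatorname{tr}(AR)\lesssim k^{a-b}(k^{1-a}+r/T)\lesssim k^{1-b}.$$
For $t\in\mathcal T$, let $U=M^{t/2}$. By (8) and Lemma 1,
$$\mathbb E\|M^tu_0\|_A^2\lesssim k^{c-b}\operatorname{tr}(UAU\cdot UA^sU)\le k^{c-b}\operatorname{tr}\big[(UAU)^{c/a}\big].$$
The matrix $UAU$ has the same eigenvalues as $A^{1/2}M^tA^{1/2}$. By (14), these are at most six times those of $A^{1/2}RA^{1/2}$, which are those of $R^{1/2}AR^{1/2}$. Lemma 2 and (4) therefore bound the last display by a constant times
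$$k^{c-b}(k^{1-c}+h^{1-c})\le2k^{1-b}.$$
Convexity and $\mathbb E\|z\|_H^2\lesssim k^{1-b}$ complete the proof. $\square$

**Proof of the upper bounds in Theorem 1(b).** Take $k=\lfloor\min\{d,k_0\}\rfloor$, and average all local iterates with $t\in\mathcal T$ and $l<K$. By (6), the error is $x_1+x_2+x_3-z$, where
$$x_1=\frac1{n\tau}\sum_i\psi_K(A_i)\bar u,\qquad x_2=\frac1{nK}\sum_{i,l}\psi_l(A_i)PH_iz,\qquad x_3=\frac1{nK|\mathcal T|}\sum_{i,t,l}\psi_{K-1-l}(A_i)\xi^i_{t,l}.$$
We use $A\preceq\kappa A_i$ in each term.

*The term $x_2$.* The matrix $Z=A_i^{1/2}\psi_l(A_i)PH_i^{1/2}$ satisfies $ZZ^\top=(A_i\psi_l(A_i))^2\preceq I$. By convexity,
$$\|x_2\|_A^2\le\frac\kappa n\sum_i\|z\|_{H_i}^2=\kappa\|z\|_H^2.$$

*The term $x_3$.* We have $(A_i\psi_l(A_i))^2\preceq G_i$ and $\operatorname{tr}G\le\sum_j\min\{1,T\tau\lambda_j\}\lesssim k$. By Lemma 4,
$$\mathbb E\|x_3\|_A^2\le\frac{2\kappa\nu}N\operatorname{tr}G\lesssim k^{1-b}.$$

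*The term $x_1$.* Convexity gives $\|x_1\|_A^2\le\kappa\|\bar u\|_G^2/\tau$. By (13) and Lemma 2, $\mathbb E\|\tilde u\|_G^2/\tau\lesssim k^{1-b}$. It remains to treat $M^tu_0$. Since $(1-\eta x)^{2K}\le\psi_K(x)/\tau$, every $v$ satisfies
$$\|Mv\|_A^2\le\frac\kappa n\sum_i\|(I-\eta A_i)^Kv\|_{A_i}^2\le\kappa\,v^\top Gv/\tau.$$
Lemma 1 now yields $MA^sM\preceq(MAM)^s\preceq(\kappa G/\tau)^s$. Using (8), (14), $R^2\preceq R^{1+s}$ and Lemma 2, we get for $t\in\mathcal T$
$$\mathbb E\|M^tu_0\|_G^2/\tau\lesssim k^{c-b}\operatorname{tr}\big[(G/\tau)^{1+s}M^{2t-2}\big]\lesssim k^{c-b}\operatorname{tr}\big[(GR/\tau)^{c/a}\big]\lesssim k^{1-b}.$$

Centralized SGD is the case $n=K=\kappa=1$, by the observation after Lemma 4. $\square$

### A.2 Proof of the Lower Bounds

Fix any schedule. Taking conditional means in the updates gives $\mathbb E[\hat\theta-\theta^*\mid\theta^*]=-\Psi\theta^*$, where
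$$\Psi=\sum_{t,l}w_{t,l}\,M_{t,l}M_{t-1,K}\cdots M_{0,K},\qquad M_{t,l}=\frac1n\sum_if_{t,l}(PH_i),\qquad f_{t,l}(x)=\prod_{l'<l}(1-\eta_{t,l'}x).$$
On $[0,\max_i\|H_i\|]$, each $f_{t,l}$ is nonincreasing with values in $[0,1]$. By Jensen's inequality,
$$\mathbb E\,\mathcal E(\hat\theta)\ge\sum_{j,j'}\lambda_j\pi_{j'}\Psi_{jj'}^2.\tag{15}$$

**Lemma 5.** *Every federation satisfies $\mathcal G_{Fed}(d)\gtrsim\min\{d,k_0\}^{1-b}$. The same holds for centralized SGD, with $KT$ replaced by its number of steps.*

**Proof.** For $j>d$ we have $\Psi_{jj}=1$. Let $j\le d$, and consider one product in $\Psi$. On $\mathbb R^d$ its factors have the form $I-Q_t$, with $0\preceq Q_t\preceq I$ and $Q_t\preceq\tau_tA$. Here $\tau_t$ is the sum of the learning rates in that factor, so $\sum_t\tau_t\le KT/\lambda_1$.

Put $x_0=e_j$ and $x_{t+1}=(I-Q_t)x_t$. Then $x_t^\top Q_tx_t\le\|x_t\|^2-\|x_{t+1}\|^2$, so these terms sum to at most one. The $(j,j)$ entry of the product equals
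$$1-\sum_te_j^\top Q_tx_t\ \ge\ 1-\Big(\sum_te_j^\top Q_te_j\Big)^{1/2}\Big(\sum_tx_t^\top Q_tx_t\Big)^{1/2}\ \ge\ 1-\sqrt{KT\lambda_j/\lambda_1}.$$
Thus $\Psi_{jj}\ge\frac12$ whenever $j>\min\{d,C(KT)^{1/a}\}$. By (15), the risk is at least a constant times $\min\{d,(KT)^{1/a}\}^{1-b}$.

For the dependence on $N$, stack all feature matrices and let $x$ be the $j$-th column. Then $\mathbb E\|x\|^2=N\lambda_j$. Given the features, $\hat\theta_j$ is a linear function of the stacked labels, with some coefficient vector $v$. As $\Pi$ is diagonal, its conditional mean squared error is at least
$$\pi_j(1-v^\top x)^2+\sigma_0^2\|v\|^2\ \ge\ \big(\pi_j^{-1}+\|x\|^2/\sigma_0^2\big)^{-1}.$$
Jensen's inequality gives
$$\mathbb E\,\mathcal E(\hat\theta)\ge\sum_{j\le N^{1/b}}\big((\lambda_j\pi_j)^{-1}+N/\sigma_0^2\big)^{-1}\gtrsim N^{(1-b)/b}.\qquad\square$$

**Lemma 6.** *Let $n\ge3$, and let $D$ be at least a large constant times $h$. There is a federation with Gaussian features, independent of $d,K,S$, such that $\max_i\|H_i-H\|\lesssim\sqrt{r/T}$ and $\mathcal G_{Fed}(d)\gtrsim h^{1-b}$ for all $d,K,S$.*

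**Proof.** *Construction.* Let $J=\max\{1,\lfloor r/3\rfloor\}$. Then $J\asymp r$, $J\le n/3$ and $J\le T^{1/a}$. Choose an integer $j_0\asymp T^{1/a}$ with $j_0\ge J$ and $\lambda_{j_0}\le\lambda_1/(24T)$. For $1\le j\le J$, put
$$p_j=j_0+j\asymp T^{1/a},\qquad q_j=j_0+J+\lceil h\rceil+j\asymp h.$$
Writing $p=p_j$ and $q=q_j$, define
$$v_j=\frac{\lambda_pe_p-\lambda_qe_q}{\sqrt{\lambda_p+\lambda_q}},\qquad v_j'=\sqrt{\frac{\lambda_p\lambda_q}{\lambda_p+\lambda_q}}\,(e_p+e_q).$$
These vectors satisfy
$$v_jv_j^\top+v_j'v_j'^\top=\lambda_pe_pe_p^\top+\lambda_qe_qe_q^\top,\qquad\|v_j\|^2\le\lambda_p,\qquad\lambda_q\le\|v_j'\|^2\le\lambda_p.$$

Let $H^0$ be $H$ with the diagonal entries at $1$ and at all $p_j,q_j$ set to zero. Let $\phi=2J\lfloor n/(3J)\rfloor/n$, which lies in $[\frac13,\frac23]$. For each $j$ and each sign, give $\lfloor n/(3J)\rfloor$ clients the covariance
$$H^0+x_{j,\pm}x_{j,\pm}^\top,\qquad x_{j,\pm}=\sqrt{\lambda_1}\,e_1\pm\sqrt{J/\phi}\;v_j.$$
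Give the remaining $(1-\phi)n$ clients the covariance
$$H^0+\lambda_1e_1e_1^\top+\frac1{1-\phi}\sum_jv_j'v_j'^\top.$$

The cross terms cancel between signs, so the covariances average to $H$. We have $\operatorname{tr}H_i\lesssim1+Jj_0^{-a}\lesssim1$ and $\operatorname{tr}(H_i\Pi)\lesssim1+Jj_0^{-b}\lesssim1$. Hence centered Gaussian features with independent Gaussian noise satisfy Assumption 2. Also,
$$\|H_i-H\|\lesssim\sqrt{J\lambda_{j_0}}+J\lambda_{j_0}\lesssim\sqrt{r/T}.$$

*Dynamics.* If $d<q_J$, Lemma 5 gives the claim, so let $d\ge q_J$. On the kernel of $H^0$, a client of the first kind has
$$f_{t,l}(PH_i)=I-\beta\,x_{j,\pm}x_{j,\pm}^\top,\qquad\beta=\frac{1-f_{t,l}(\|x_{j,\pm}\|^2)}{\|x_{j,\pm}\|^2}\in[0,1/\lambda_1].$$
The number $\beta$ does not depend on the sign, so the cross terms cancel again. Thus $M_{t,l}$ preserves each plane $\mathrm{span}(e_{p_j},e_{q_j})$, where it equals
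$$I-(1-\phi)\big(1-f_{t,l}(\mu_j)\big)W-\beta v_jv_j^\top,\qquad W=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Here $\mu_j=\|v_j'\|^2/(1-\phi)\ge\lambda_{q_J}$ is an eigenvalue of the covariance of the second kind.

The last term has norm at most $1/(24T)$, and the matrix is a contraction with or without it. Each product in $\Psi$ has at most $T$ factors. By telescoping, and since $W$ is a projection, on this plane we have
$$\|\Psi-(I-\chi_jW)\|\le\tfrac1{24},\tag{16}$$
where $\chi_j\in[0,1]$ is given by
$$1-\chi_j=\sum_{t,l}w_{t,l}\big(\phi+(1-\phi)f_{t,l}(\mu_j)\big)\prod_{t'<t}\big(\phi+(1-\phi)f_{t',K}(\mu_j)\big).$$

Let $\bar f=\sum_{t,l}w_{t,l}f_{t,l}\prod_{t'<t}f_{t',K}$, which is nonincreasing on $[0,\max_i\|H_i\|]$. For $x,x'\in[0,1]$,
$$\big(\phi+(1-\phi)x\big)\big(\phi+(1-\phi)x'\big)\le\phi+(1-\phi)xx',$$
because the difference is $\phi(1-\phi)(1-x)(1-x')$. Applying this repeatedly gives
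$$\chi_j\ge(1-\phi)\big(1-\bar f(\mu_j)\big)\ge\tfrac13\big(1-\bar f(\lambda_{q_J})\big).\tag{17}$$

*Case 1: $b\ge a$.* By (16), $\Psi_{p_jp_j}\ge\frac12-\frac1{24}$ for all $j\le J$. By (15) and (4), the risk is at least of order $JT^{-b/a}\asymp h^{1-b}$.

*Case 2: $b<a$ and $\bar f(\lambda_{q_J})\ge\frac12$.* For $q_J<j\le d$, the vector $e_j$ is an eigenvector of every $H_i$ with eigenvalue $\lambda_j$. So $\Psi_{jj}=\bar f(\lambda_j)\ge\frac12$. For $j>d$ we have $\Psi_{jj}=1$. By (15), the risk is at least of order $q_J^{1-b}\asymp h^{1-b}$.

*Case 3: $b<a$ and $\bar f(\lambda_{q_J})<\frac12$.* By (17), $\chi_j\ge\frac16$. Then (16) gives $|\Psi_{p_jq_j}|\ge\frac1{12}-\frac1{24}$. By (15) and (4) with $c=a$, the risk is at least of order
$$\sum_{j\le J}\lambda_{p_j}\pi_{q_j}\asymp\frac rT\,h^{a-b}=h^{1-b}.\qquad\square$$

**Completion of the proof of Theorem 1.** Lemma 5 gives the lower bounds in (a) and (b). For (c), take $H_i=H$ if $h\ge k_0$. Otherwise $h<k_0\le N$, so Lemma 6 applies, and we combine it with (a). $\square$

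### A.3 Proof of the First Insight

**Proof of Theorem 2.** The definition of $S_\star$ gives
$$\bar d=\min\big\{(\mathcal B/nS)^{1/(a+\omega)},\ \mathcal B^{1/(b+\omega)}\big\}.\tag{18}$$
By (2), $\bar d\ge1$ and every size $d\le\bar d$ is feasible. For feasible $d$, rounding changes $K$ by a factor of at most two, so
$$k_0\asymp\min\big\{(\mathcal B/(d^\omega nS))^{1/a},\ (\mathcal B/d^\omega)^{1/b}\big\}.$$
Consequently,
$$k_0\gtrsim\bar d\quad\text{if }d\le\bar d,\qquad\qquad k_0\lesssim\bar d\,(\bar d/d)^{\omega/c}\quad\text{if }d\ge\bar d.\tag{19}$$
With Lemma 5, this shows that every federation has $\mathcal G^*_{Fed}\gtrsim\bar d^{\,1-b}$.

As a function of real $T$, the quantity $h=\max\{T^{1/a},(T^{c/a}/n)^{1/(c-1)}\}$ is increasing and equals $\bar d$ at $T=T_\star$. Moreover, $h/T^{1/a}$ is nondecreasing. So $h\ge\bar d$ for $T\ge T_\star$, and $h\le(T/T_\star)^{1/a}\bar d$ for $T<T_\star$.

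Put $x=\bar d$ in case (a) and $x=h$ in case (b). Theorem 1 and (19) give $\mathcal G_{Fed}(\lfloor x\rfloor)\lesssim x^{1-b}$. Since $\mathcal G_{Fed}(d)\gtrsim d^{1-b}$, every size with risk at most $\Lambda\mathcal G^*_{Fed}$ satisfies $d\gtrsim x$.

In case (a), and for the federation of Lemma 6 in case (b), we also have $\mathcal G^*_{Fed}\gtrsim x^{1-b}$. Then $\mathcal G_{Fed}(\lfloor x\rfloor)\le\Lambda\mathcal G^*_{Fed}$ once $\Lambda$ is a large enough constant. In these cases,
$$d^*_{Fed}\asymp x,\qquad\mathcal G^*_{Fed}\asymp x^{1-b}.\tag{20}$$

Now let $\omega>0$ in case (a). Lemma 5 and (19) give
$$\mathcal G_{Fed}(d)\gtrsim\bar d^{\,1-b}(d/\bar d)^{\omega(b-1)/c}\qquad(d\ge\bar d).$$
So every exact minimizer is also of order $\bar d$.

The same argument applies to centralized SGD, with $S_{Cen}$ in place of $nS$. It gives
$$d^*_{Cen}\asymp\Big(\frac{\mathcal B}{\max\{S_{Cen},S_\star\}}\Big)^{1/(a+\omega)},\qquad\mathcal G^*_{Cen}\asymp(d^*_{Cen})^{1-b}.\tag{21}$$
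Dividing the two sizes yields (3). $\square$

### A.4 Proof of the Second Insight

**Proof of Theorem 3.** Section A.3 shows that every federation satisfies
$$\bar d^{\,1-b}\lesssim\mathcal G^*_{Fed}\lesssim\min\{\bar d,h\}^{1-b}.$$
By (20), covered federations attain the left side. If $h<\bar d$, the federation of Lemma 6 attains the right side. Otherwise the two sides agree. It remains to divide by $\mathcal G^*_{Cen}$ and use (21). $\square$

### A.5 Proof of the Third Insight

**Proof of Theorem 4.** Apply (21) with budget $\mathcal B/n$ and batch size $S$, which (2) permits. This gives
$$d_i^*\asymp\min\big\{(\mathcal B/nS)^{1/(a+\omega)},\ (\mathcal B/n)^{1/(b+\omega)}\big\}.$$
The federation is covered, so $d^*_{Fed}$ has the order in (18). If $b\le a$, both minima equal their common first entry. If $b>a$ and $nS\le S_\star$, then
$$(\mathcal B/nS)^{1/(a+\omega)}\ge\mathcal B^{1/(b+\omega)}\ge(\mathcal B/n)^{1/(b+\omega)}.$$
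Both minima then equal their second entries, whose ratio is $n^{1/(b+\omega)}$. $\square$
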